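# Optimal subsampling for partially linear models with small training sets: a sharp rate condition for norm-penalized learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how small the training set of a machine learning (ML) method can be in subsampling inference for partially linear models. Suppose that a learner trained on $r_0$ observations has squared error of order $r_0^{-\phi}$, with $1/2<\phi<1$. Shao et al. (2025) proved asymptotic normality for subsamples of size $r\ll r_0^{2\phi}$. For least squares with a norm penalty, we obtain the same limit law in a polynomially larger range, without ever training on more than $r_0$ observations at a time. One extra fit per coefficient raises the exponent $\phi$ to $(3\phi-1)/(2\phi)$. Repeated fits raise it to
$$\psi=\max\Big\{\frac{\phi}{2(1-\phi)},\ \frac{2\phi-1}{1-\phi}\Big\}.$$
No procedure making polynomially many black-box calls of size $r_0$ can exceed $\psi$, even with unrestricted access to the data. Without convexity, no such procedure can exceed $\phi$. The normality results cover estimated optimal probabilities, every ratio of subsample size to full sample size, and instrumental variable models.

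**Keywords:** Black-box learner; metric entropy; oracle lower bound; regularization bias; unconditional asymptotic normality.

## 1. Introduction

When a data set is too large for the intended analysis, a common remedy is to analyze a weighted random subsample. Wang et al. (2018) chose the sampling probabilities for logistic regression so as to minimize the asymptotic variance, and Ai et al. (2021) did the same for generalized linear models. The variance can be lowered further by a full-data one-step correction (Su and Wang, 2024) or by stratification (Wang et al., 2026).

Partially linear models (PLMs; Robinson, 1988) pose a second difficulty, because their nuisance functions must be learned and training is expensive. Building on debiased machine learning (DML; Chernozhukov et al., 2018), Shao et al. (2025) train on a pilot of $r_0$ observations and solve a Neyman-orthogonal equation on a subsample of size $r$ drawn from $n$ observations. For learners with squared error $o(r_0^{-\phi})$, their Theorem 2 gives unconditional asymptotic normality when
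$$\sqrt r\,r_0^{-\phi}\to0,\qquad r_0/\sqrt n\to0. \tag{1}$$
The first condition controls a bias that no choice of sampling probabilities affects. Together, the two conditions force $r=o(n^{\phi})$.

Recent general results do not remove this restriction. Qu et al. (2026) design a subsample for DML, but cross-fit the learners on the whole subsample. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) study the optimal use of black-box function classes in PLMs. The sharp bound of Gu (2026) retains the squared stochastic error of the learner, which is $r_0^{-\phi}$ at training size $r_0$. Second-order corrections (Robins et al., 2008; Chernozhukov and Shi, 2026) can do better, given a basis or learned direction that captures the nuisance errors. Undersmoothing on small blocks also helps for kernel ridge regression (Zhang et al., 2015; Zhao et al., 2016), where the analysis uses the linearity of the smoother.

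We study this question for penalized least squares with an arbitrary norm penalty, used as a black box. The fit may be nonlinear in the responses, and the covariate distribution is unrestricted. There are two contributions.

(1) We correct the subsampling score by further fits of size $r_0$ and keep a closed-form estimator. Its limit law is that of Shao et al. (2025), but (1) is replaced by $\sqrt{\min(r,n)}\,r_0^{-\psi}\to0$ (Theorems 2, 4 and 6). For $\phi=4/5$, the admissible range grows from $r\ll r_0^{8/5}$ to $r\ll r_0^{6}$. Under light tails, a strict improvement for every $\phi$ needs only one extra fit per coefficient.

(2) We prove that $\psi$ is the best possible exponent, including its change of form at $\phi=2/3$ (Theorem 5). We also prove that the exponent $\phi$ cannot be improved for general nonconvex classes. Thus some assumption beyond the learner's error rate is necessary.

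Several ingredients come from earlier work. Bounding bias through the optimality conditions of a penalized regression is the idea of Zhang and Zhang (2014) and Armstrong et al. (2020); see also Hirshberg and Wager (2021). Our second correction is a quadratic form in residuals, as in Robins et al. (2008), and its contrasts play the role of the differences in Yatchew (1997). We obtain them by projecting Gaussian vectors onto a convex set, a device used in discrepancy theory by Rothvoss (2017). The lower bound combines a random-sign mixture of the kind used by Robins et al. (2009) with an uninformative oracle in the tradition of Nemirovski and Yudin (1983).

Section 2 describes the models and the learner. Section 3 gives the estimator, its limit law and the lower bounds. Section 4 treats instrumental variables, and Section 5 concludes. All proofs are in the appendix.

## 2. Models of interest and the learner

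Let $y\in\mathbb R$, $d\in\mathbb R^p$ and $x\in\mathbb R^q$. The PLM is
$$y=\theta_0^{T}d+g_0(x)+u,\qquad d=m_0(x)+v, \tag{2}$$
where $E[u\mid d,x]=0$ and $E[v\mid x]=0$. Write $l_0(x)=E[y\mid x]$. In the partially linear instrumental variable model (PLIVM), the condition on $u$ is replaced by $E[u\mid z,x]=0$ for an instrument $z=h_0(x)+\nu\in\mathbb R^p$ with $E[\nu\mid x]=0$.

Let $\mathcal H$ be a linear space of functions with a norm $J$. For points $X=(x_1,\dots,x_{r_0})$, write $f(X)=(f(x_1),\dots,f(x_{r_0}))^T$. Given responses $\xi\in\mathbb R^{r_0}$, the learner returns
$$\hat f\in\arg\min_{f\in\mathcal H}\big\{r_0^{-1}\|\xi-f(X)\|^2+2\lambda J(f)\big\}, \tag{3}$$
where $\|\cdot\|$ is the Euclidean norm. We assume that a measurable minimizer exists. This is the learner in equations (6)–(7) of Shao et al. (2025), with a norm as the penalty. Denote the fitted values and residuals by
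$$F(\xi)=\hat f(X),\qquad W(\xi)=\xi-F(\xi).$$

Let $\mathcal B=\{f:J(f)\le1\}$. We measure its size by its covering numbers: for some $A\ge1$ and $\gamma\in(0,2)$,
$$\log\mathcal N(t,\mathcal B,L_2(Q))\le At^{-\gamma}\qquad(0<t\le1) \tag{4}$$
for every finitely supported probability measure $Q$. The minimax squared regression error over such classes has order $r_0^{-\phi}$ (Yang and Barron, 1999), where
$$\phi=2/(2+\gamma)\in(1/2,1).$$
This is therefore the most favorable exponent that can be used in (1) for all such classes.

**Remark 1** For fixed $q$, additive functions on $[0,1]^q$ with components of bounded variation satisfy (4) with $\gamma=1$. Bounding the variation of their derivatives gives $\gamma=1/2$. An $\ell_1$ penalty over a bounded dictionary with uniform covering numbers $O(t^{-s})$ gives $\gamma=2s/(s+2)$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). This includes $\ell_1$-penalized ensembles of trees of bounded depth.

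## 3. Subsampling estimation for PLMs

The observations are i.i.d. We set aside a uniform pilot of size $r_0$, use it to obtain estimates $\tilde l$ and $\tilde m$, and let $n\ge r_0$ be the number of remaining observations. Put
$$N=\min(r,n),\qquad\tilde y_i=y_i-\tilde l(x_i),\qquad\tilde v_i=d_i-\tilde m(x_i).$$
Limits are taken as $n,r,r_0\to\infty$ with $p$ fixed. The dimension $q$, the distribution and $\mathcal H$ may change with $n$, but the constants in the assumptions may not. We write $a\ll b$ for $a/b\to0$.

### 3.1 Subsampling scheme via corrected scores

Draw $r$ observations with replacement, using probabilities $\pi_1,\dots,\pi_n$ that may depend on all the data. Stars mark sampled quantities, and $\mathbb P^*[\xi]=r^{-1}\sum_{i=1}^r\xi_i^*/(n\pi_i^*)$. The score of Shao et al. (2025) is
$$S^*(\theta)=\mathbb P^*[\tilde v(\tilde y-\theta^T\tilde v)].$$
Given the pilot, its mean at $\theta_0$ is
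$$b=E[\Delta_m(x)\Delta_g(x)],\qquad\Delta_m=m_0-\tilde m,\qquad\Delta_g=l_0-\tilde l-\theta_0^T\Delta_m.$$
Condition (1) makes $b$ negligible. We estimate it instead.

Choose $K$ disjoint blocks of $r_0$ indices from $\{1,\dots,n\}$, independently of the data, and let $I$ be their union. The blocks may overlap the subsample. Within a block, let $\tilde v^{(j)}\in\mathbb R^{r_0}$ collect the $j$th coordinates of the $\tilde v_i$. We assign a weight $a_i\in\mathbb R^p$ to each observation in the block in one of two ways, using (3) at the block's covariates.

The *refit weights* are
$$a^{(j)}=F(\tilde v^{(j)}),\qquad j=1,\dots,p. \tag{5}$$
For the *noise weights*, draw independent $\zeta_1,\dots,\zeta_{r_0}\sim N(0,I_{r_0})$ afresh in each block, fit the learner to each of them, and set
$$a^{(j)}=\hat G\tilde v^{(j)},\qquad\hat G=\frac1{r_0}\sum_{\ell=1}^{r_0}\big\{\zeta_\ell\zeta_\ell^T-W(\zeta_\ell)W(\zeta_\ell)^T\big\}. \tag{6}$$
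With either choice, define
$$\hat b(\theta)=\frac1{Kr_0}\sum_{i\in I}a_i(\tilde y_i-\theta^T\tilde v_i).$$
Our estimator solves $S^*(\theta)=\hat b(\theta)$, so that
$$\hat\theta=\hat\Phi^{-1}\Big\{\mathbb P^*[\tilde v\tilde y]-\frac1{Kr_0}\sum_{i\in I}a_i\tilde y_i\Big\},\qquad\hat\Phi=\mathbb P^*[\tilde v\tilde v^T]-\frac1{Kr_0}\sum_{i\in I}a_i\tilde v_i^T. \tag{7}$$

Let $\Phi=E[vv^T]$, $V=E[u^2vv^T]$ and $V_\pi=\sum_{i=1}^nu_i^2v_iv_i^T/(n^2\pi_i)$. We use the following assumptions.

(A.1) The quantities $\|\theta_0\|$, $E[u^2\mid d,x]$, $E[\|v\|^2\mid x]$ and $E\|v\|^4$ are bounded, and $\|uv\|^2$ is uniformly integrable.

(A.2) $\max_i(n\pi_i)^{-1}=O_P(1)$. In addition, either $r/n\to0$, or $V_\pi-\bar V=o_P(1)$ for a nonrandom sequence of matrices $\bar V$.

(A.3) The eigenvalues of $\Phi$ and $V$ are bounded away from zero.

(A.4) Condition (4) holds, and $\sup_x|f(x)|\le J(f)$ on $\mathcal H$. The functions $l_0$ and $m_{0j}$ belong to $\mathcal H$ and have bounded norms.

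(A.5) $J(\tilde l)$ and $J(\tilde m_j)$ are $O_P(1)$, and $\epsilon^2:=\int\{(\tilde l-l_0)^2+\|\tilde m-m_0\|^2\}\,dP_x=o_P(1)$.

The substantive additions to the assumptions of Shao et al. (2025) are the norm structure in (A.4)–(A.5) and the bounded conditional variances in (A.1). The second part of (A.2) is automatic under (1), and Theorem 4 verifies it for the optimal probabilities. Assumption (A.5) asks for no rate, and Lemma 11 shows that the learner (3) supplies such a pilot.

Define
$$\psi_1=1-\frac\gamma4=\frac{3\phi-1}{2\phi},\qquad\psi_2=\frac1\gamma=\frac{\phi}{2(1-\phi)},\qquad\psi_3=\frac2\gamma-1=\frac{2\phi-1}{1-\phi},$$
and $\psi=\max(\psi_2,\psi_3)$. Then $\phi<\psi_1<\psi_2$ for all $\phi\in(1/2,1)$, and $\psi_3>\psi_2$ exactly when $\phi>2/3$.

**Theorem 2** *Assume (A.1)–(A.5), fix $c\in(0,1/2]$, and suppose that one of the following holds.*

*(a) $\sqrt N r_0^{-\psi_1}\to0$, and (5) is used with $K=1$ and $\lambda=r_0^{-\psi_1}$. In this case assume also that $v$ is sub-Gaussian given $x$, with bounded parameter, and that $\epsilon^2=O_P(r_0^{\gamma/2-1})$.*

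*(b) $\sqrt N r_0^{-\psi_2}\to0$, and (5) is used with $K=\lceil cN/r_0\rceil$ and $r_0^{-1/\gamma}\ll\lambda\ll N^{-1/2}$.*

*(c) $\sqrt N r_0^{-\psi_3}\to0$, and (6) is used with $K=\lceil cN/r_0\rceil$ and $r_0^{-1/\gamma}\ll\lambda\ll r_0^{-1/2}N^{-1/4}$.*

*Then, in distribution,*
$$\Sigma^{-1/2}(\hat\theta-\theta_0)\longrightarrow N(0,I_p),\qquad\Sigma=\Phi^{-1}\Big(\frac{V_\pi}{r}+\frac Vn\Big)\Phi^{-1}.$$
*The same holds with $\hat\Sigma=\hat\Phi^{-1}(\hat V_\pi/r+\hat V/n)\hat\Phi^{-T}$ in place of $\Sigma$, where $\hat s_i=\tilde v_i(\tilde y_i-\hat\theta^T\tilde v_i)$, $\hat V=\mathbb P^*[\hat s\hat s^T]$ and $\hat V_\pi=\mathbb P^*[\hat s\hat s^T/(n\pi)]$.*

In (b) and (c), the rate condition says exactly that the range for $\lambda$ is nonempty. The pilot rate in (a) is weaker than $r_0^{-\phi}$, since $1-\gamma/2<\phi$. Table 1 compares the resulting ranges.

Table 1: Normality holds for $N\ll r_0^{e}$, with $e$ as shown.

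| $\gamma$ | $\phi$ | Condition (1) | Theorem 2(a) | Theorem 2(b)–(c) |
|---|---|---|---|---|
| 3/2 | 4/7 | 8/7 | 5/4 | 4/3 |
| 1 | 2/3 | 4/3 | 3/2 | 2 |
| 1/2 | 4/5 | 8/5 | 7/4 | 6 |

The gain comes from a gap between two penalty levels. Prediction calls for $\lambda\asymp r_0^{-\phi}$, but the learner fits a vanishing fraction of pure noise as long as $\lambda\gg r_0^{-1/\gamma}$. Between these levels, its residuals are nearly orthogonal to $\mathcal B$ while its fitted values remain small. The refit weights use this orthogonality once and leave a bias of order $\lambda$. The noise weights use it twice and leave a bias of order $r_0\lambda^2$.

**Remark 3** Case (a) adds $p$ fits and doubles the number of observations used for training, so its cost has the same order as that of the uncorrected procedure. Cases (b) and (c) add $pK$ and $r_0K$ fits, which can run in parallel. They minimize the size of a training problem, not necessarily the total training time. If $r/n\to\infty$, then $\Sigma$ is asymptotically the full-data DML variance. This variance is thus attained whenever $r_0\gg n^{1/(2\psi)}$, for example with $r_0\gg n^{1/6}$ when $\gamma=1/2$.

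### 3.2 Optimal subsampling strategies

The correction does not change $\Sigma$, so the optimal probabilities of Shao et al. (2025, Theorem 4) remain optimal. Fix a matrix $D$ and a threshold $\delta>0$. Let $\tilde\theta-\theta_0=o_P(1)$ and $\tilde\Phi-\Phi=o_P(1)$; the uncorrected, equally weighted estimates from one block suffice. The estimated probabilities are
$$\pi_i=\frac{\tilde\omega_i}{\sum_{k=1}^n\tilde\omega_k},\qquad\tilde\omega_i=\max\big\{|\tilde y_i-\tilde\theta^T\tilde v_i|\,\|D\tilde\Phi^{-1}\tilde v_i\|,\ \delta\big\}. \tag{8}$$

**Algorithm 1** Corrected optimal subsampling for PLMs

*Step 1.* Fit $\tilde l$ and $\tilde m$ on the pilot, and compute (8).

*Step 2.* Compute the weights (5) or (6) on $K$ blocks of size $r_0$.

*Step 3.* Draw $r$ observations with probabilities (8), and return (7).

**Theorem 4** *Under (A.1) and (A.3)–(A.5), the probabilities (8) satisfy (A.2) for every ratio $r/n$, with*
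$$\bar V=V_D:=E[\omega]\,E[u^2vv^T/\omega],\qquad\omega=\max\{|u|\,\|D\Phi^{-1}v\|,\delta\}.$$
*Hence each case of Theorem 2 holds for Algorithm 1, and $V_\pi$ may be replaced by $V_D$.*

### 3.3 Optimality of the rate condition

A *size-$r_0$ procedure* receives $n$ observations and may use randomization and unlimited computation. It knows $A$ and $\gamma$, but has no other access to the function class than calls to the learner. In each call it adaptively chooses at most $r_0$ points $x_i$, responses $\xi_i$, weights $c_i\ge0$ and a level $\lambda\ge0$. It receives a minimizer of
$$\sum_ic_i\{\xi_i-f(x_i)\}^2+2\lambda J(f),$$
which it may evaluate anywhere. An *instance* consists of a distribution, a function class and a rule for choosing among minimizers.

**Theorem 5** *Fix $\gamma\in(0,2)$ and $L\ge1$. There are constants $A$, $c_1>0$ and $n_0$, depending only on $(\gamma,L)$, such that the following holds for $n\ge n_0$, $2\le r_0\le n$ and every size-$r_0$ procedure $\hat\theta$ making at most $n^L$ calls.*

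*(a) There is an instance of (2) with $d,y\in\{-1,1\}$, satisfying (A.1), (A.3) and (A.4), on which*
$$P\big\{|\hat\theta-\theta_0|\ge c_1r_0^{-\psi}(\log n)^{-2/\gamma}\big\}\ge\tfrac12-\tfrac1n.$$

*(b) Suppose instead that the learner performs weighted least squares over a class that need not be convex. Then the same bound holds with $\phi$ in place of $\psi$ on an instance satisfying (A.1) and (A.3). Its class contains $l_0$ and $m_0$, satisfies (4), and consists of functions whose squared distance from each of them is at most $r_0^{-\phi}(\log n)^{-2/\gamma}$.*

By (a), uniform $\sqrt N$-consistency is impossible when $\sqrt Nr_0^{-\psi}\gg(\log n)^{2/\gamma}$. Theorem 2(b)–(c), which uses $O(n)$ calls, is therefore sharp up to a logarithmic factor. The learner in (b) has squared error $o(r_0^{-\phi})$, as Shao et al. (2025) require, so that requirement alone cannot give a larger exponent. Both statements concern the worst class under black-box access. For a particular class with a known basis, a specialized method may do better.

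## 4. Subsampling estimation for PLIVMs

For the PLIVM, also fit $\tilde h$ on the pilot and put $\tilde\nu_i=z_i-\tilde h(x_i)$. Compute (5) or (6) from $\tilde\nu$ in place of $\tilde v$, and let $\check\theta$ solve
$$\mathbb P^*[\tilde\nu(\tilde y-\theta^T\tilde v)]=\hat b(\theta).$$
Let $\Gamma=E[\nu v^T]$, and define $V$ and $V_\pi$ with $\nu$ in place of $v$.

(A.6) The quantities $\|\theta_0\|$, $E[u^2\mid z,x]$, $E[\|\nu\|^2\mid x]$, $E\|\nu\|^4$ and $E\|v\|^4$ are bounded, and $\|u\nu\|^2$ is uniformly integrable. The singular values of $\Gamma$ and $V$ are bounded away from zero.

**Theorem 6** *Assume (A.2) and (A.6). Assume (A.4)–(A.5) with $h_0$ and $\tilde h$ included among the nuisance functions and in $\epsilon$. In each case of Theorem 2, with $\nu$ replacing $v$ in case (a),*
$$\big\{\Gamma^{-1}(V_\pi/r+V/n)\Gamma^{-T}\big\}^{-1/2}(\check\theta-\theta_0)\longrightarrow N(0,I_p)$$
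*in distribution. The variance estimator remains valid with $\hat s_i=\tilde\nu_i(\tilde y_i-\check\theta^T\tilde v_i)$ and with $\hat\Phi$ replaced by*
$$\hat\Gamma=\mathbb P^*[\tilde\nu\tilde v^T]-(Kr_0)^{-1}\sum_{i\in I}a_i\tilde v_i^T.$$
*Theorem 4 holds with $\Gamma^{-1}\nu$ in place of $\Phi^{-1}v$, and the corresponding change in (8).*

## 5. Conclusions

For norm-penalized least squares, the prediction error at training size $r_0$ does not set the limit on subsampling inference. Fits of that size support normal inference for $N\ll r_0^{2\psi}$, and this exponent is optimal for black-box use with polynomially many calls.

Several questions remain. 1) We do not know whether $\psi_1$ is optimal for a bounded number of fits. 2) The upper and lower bounds differ by a logarithmic factor. 3) Our tuning uses $\gamma$; a data-driven choice and a numerical study are left for future work. 4) The upper bounds do not cover random forests or the fast rates of the Lasso under exact sparsity.

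## Appendix

We prove the upper bounds for the PLIVM. The PLM is the case $z=d$, $\tilde h=\tilde m$. Put $\Delta_h=h_0-\tilde h$, $b=E[\Delta_h\Delta_g]$ with the pilot held fixed, and $s_i=u_i\nu_i$. Then
$$\tilde\nu_i=\nu_i+\Delta_h(x_i),\qquad\tilde u_i:=\tilde y_i-\theta_0^T\tilde v_i=u_i+\Delta_g(x_i).$$
The constant $C$ may change from line to line.

### Appendix A1. Lemmas

**Lemma 7** *For fixed $X$, every $\xi$ and every $f\in\mathcal H$,*
$$|W(\xi)^Tf(X)|\le r_0\lambda J(f),\qquad W(\xi)^TF(\xi)=r_0\lambda J(\hat f). \tag{9}$$
*The maps $W$ and $F$ are odd and 1-Lipschitz.*

**Proof of Lemma 7.** Compare the objective at $\hat f$ with its values at $\hat f+tf$ and $(1+t)\hat f$, and let $t\to0$ from both sides. This gives (9).

Let $\mathcal K=\{w:|w^Tf(X)|\le r_0\lambda J(f)\text{ for all }f\}$, a symmetric closed convex set. By (9), $W(\xi)\in\mathcal K$ and $\{\xi-W(\xi)\}^T\{w-W(\xi)\}\le0$ for all $w\in\mathcal K$. Thus $W$ is the Euclidean projection onto $\mathcal K$. It is odd by symmetry. A convex projection and the identity minus that projection are both 1-Lipschitz. ∎

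**Lemma 8** *Given $X$, let the coordinates of $\xi$ be independent and centered, and put $\tau=E\|F(\xi)\|^2/r_0$. Assume (A.4).*

*(i) If the coordinates are conditionally sub-Gaussian with parameter $\sigma$, then*
$$\tau\le C_\gamma\{\sigma^2A/(r_0\lambda^\gamma)\}^{2/(2-\gamma)}.$$

*(ii) If their fourth moments are bounded and $r_0\lambda^\gamma\to\infty$, then $\tau\to0$.*

**Proof of Lemma 8.** Condition on $X$ and define the nonnegative, nondecreasing function
$$Z(t)=\sup\{r_0^{-1}\xi^Tf(X):J(f)\le t,\ \|f(X)\|^2\le r_0\}.$$
Let $\eta=\|F(\xi)\|/\sqrt{r_0}$. If $\eta>0$, then $f=\hat f/\eta$ satisfies $\eta=r_0^{-1}\xi^Tf(X)-\lambda J(f)$ by (9). Hence $\eta\le\sup_{t\ge0}\{Z(t)-\lambda t\}$.

Dudley's inequality bounds each fixed moment norm of the supremum of a sub-Gaussian process by its entropy integral plus its diameter, up to a constant (Vershynin, 2018, Theorem 8.1.6). With (4), it gives
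$$\|Z(t)\|_{L^k}\le C_{k,\gamma}\,\sigma(A/r_0)^{1/2}t^{\gamma/2}\qquad(k\ge1).$$
Choose $t_0$ with $\sigma(A/r_0)^{1/2}t_0^{\gamma/2}=\lambda t_0$. The common value is $\eta_0=\{\sigma^2A/(r_0\lambda^\gamma)\}^{1/(2-\gamma)}$. Splitting the range of $t$ dyadically gives
$$\eta\le Z(t_0)+\sum_{j\ge1}\{Z(2^jt_0)-2^{j-1}\eta_0\}_+.$$
Since $(Z-a)_+\le Z^k/a^{k-1}$, the $j$th summand has $L^2$ norm at most $C\eta_02^{j\{1-k(1-\gamma/2)\}}$. Take $k>2/(2-\gamma)$ and sum to obtain (i).

For (ii), let $\xi_i'=\xi_i1(|\xi_i|\le T)-E[\xi_i1(|\xi_i|\le T)\mid X]$. Then $E(\xi_i-\xi_i')^2\le C/T^2$. Part (i) and the Lipschitz property give
$$\tau\le C\{T^2A/(r_0\lambda^\gamma)\}^{2/(2-\gamma)}+C/T^2.$$
Take the limit with $T$ fixed, and then let $T\to\infty$. ∎

**Lemma 9** *Assume (A.4) and (A.6). Condition on a pilot for which $J(\Delta_g)$ and all $J(\Delta_{h,j})$ are at most $B$. Constants may depend on $B$.*

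*(i) For the refit weights, let $\tau$ be the largest value in Lemma 8 over $\xi=\nu^{(j)}$, $j\le p$. Then*
$$E\|\hat b(\theta_0)-b\|^2\le C\Big(\lambda^2+\frac{\epsilon^2+\tau}{Kr_0}\Big),\qquad\frac1{Kr_0}\sum_{i\in I}E\|a_i\|^2\le C(\epsilon^2+\tau).$$

*(ii) For the noise weights, let $\tau$ correspond to $\xi\sim N(0,I_{r_0})$. The same bounds hold with $r_0^2\lambda^4$ in place of $\lambda^2$ and $\sqrt\tau$ in place of $\tau$.*

**Proof of Lemma 9.** Fix a block and a coordinate $j$, and drop the superscript. In this proof $a,u,\nu,\tilde u,\tilde\nu$ are vectors in $\mathbb R^{r_0}$. Put $\alpha=\Delta_{h,j}(X)$ and $\beta=\Delta_g(X)$, so that $\tilde\nu=\nu+\alpha$ and $\tilde u=u+\beta$. The entries of $\alpha$ and $\beta$ are bounded by $B$, and $E\|\alpha\|^2+E\|\beta\|^2\le Cr_0\epsilon^2$. Hence $\alpha^T\beta-r_0b_j$ is centered with variance at most $Cr_0\epsilon^2$.

We split $a^T\tilde u-r_0b_j$ into centered terms and a bounded remainder. The centered terms are independent across blocks, so averaging will give the stated bounds.

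(i) We have
$$a^T\tilde u-r_0b_j=F(\tilde\nu)^Tu+\nu^T\beta+(\alpha^T\beta-r_0b_j)-W(\tilde\nu)^T\beta.$$
By Lemma 7, $E\|F(\tilde\nu)\|^2\le Cr_0(\epsilon^2+\tau)$, which proves the second bound. Given the block's instruments and covariates, $F(\tilde\nu)$ is fixed and the $u_i$ are independent and centered with bounded variances. The first term is therefore centered with variance at most $Cr_0(\epsilon^2+\tau)$. The second is centered with variance at most $Cr_0\epsilon^2$. By (9), the last is at most $r_0\lambda B$ in absolute value.

(ii) Let $\zeta\sim N(0,I_{r_0})$, abbreviate $W=W(\zeta)$ and $F=F(\zeta)$, and put
$$H=\zeta\zeta^T-WW^T,\qquad Q=E[WW^T\mid X],\qquad G=E[H\mid X]=I_{r_0}-Q.$$
For $t\in\mathbb R^{r_0}$, the variable $t^TW$ is an odd $\|t\|$-Lipschitz function of $\zeta$. The Gaussian Poincaré and concentration inequalities give
$$E[(t^TW)^2\mid X]\le\|t\|^2,\qquad E[(t^TW)^4\mid X]\le C\|t\|^4. \tag{10}$$
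Thus $0\preceq G\preceq I_{r_0}$. Since $\|W\|,\|F\|\le\|\zeta\|$ and $H=F\zeta^T+WF^T$, the Frobenius norms satisfy
$$E\|G\|_{\rm F}^2\le E\operatorname{tr}G=E[F^T(\zeta+W)]\le2r_0\sqrt\tau,\qquad E\|H\|_{\rm F}^2\le4E[\|F\|\|\zeta\|^3]\le Cr_0^2\sqrt\tau.$$
By (10) and the Cauchy–Schwarz inequality,
$$E[\|Ht\|^2\mid X]\le Cr_0\|t\|^2,\qquad E[(\alpha^TH\beta)^2\mid X]\le C\|\alpha\|^2\|\beta\|^2.$$
Given $X$, the matrix $\hat G$ averages $r_0$ independent copies of $H$. Separating means and variances therefore yields
$$E\|\hat G\|_{\rm F}^2\le Cr_0\sqrt\tau,\qquad E\|\hat G\alpha\|^2+E\|\hat G\beta\|^2+E\{\alpha^T(\hat G-G)\beta\}^2\le Cr_0\epsilon^2. \tag{11}$$
Given $X$ and the Gaussian vectors, the $\nu_i$ are independent and centered with bounded variances. Hence
$$E\|a\|^2\le E\|\hat G\alpha\|^2+CE\|\hat G\|_{\rm F}^2\le Cr_0(\epsilon^2+\sqrt\tau).$$
Finally,
$$a^T\tilde u-r_0b_j=a^Tu+\nu^T\hat G\beta+\alpha^T(\hat G-G)\beta+(\alpha^T\beta-r_0b_j)-\alpha^TQ\beta.$$
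The first four terms are centered. The first two have variances at most $CE\|a\|^2$ and $CE\|\hat G\beta\|^2$, and the third is controlled by (11). Applying (9) twice bounds the remainder:
$$|\alpha^TQ\beta|\le E[\,|W^T\alpha|\,|W^T\beta|\mid X]\le(r_0\lambda B)^2.\qquad∎$$

Let $\mathcal G$ be generated by the data, the pilot and the probabilities. Write $\mathbb P_n$ for the average over the $n$ observations and $\kappa=\max_i(n\pi_i)^{-1}$. For $\mathcal G$-measurable $\xi_i$,
$$E[\mathbb P^*\xi\mid\mathcal G]=\mathbb P_n\xi,\qquad E[\|\mathbb P^*\xi-\mathbb P_n\xi\|^2\mid\mathcal G]\le\kappa\,\mathbb P_n\|\xi\|^2/r. \tag{12}$$

**Lemma 10** *Assume (A.2) and (A.6), and let $\Sigma=\Gamma^{-1}(V_\pi/r+V/n)\Gamma^{-T}$. Then $N\Sigma$ and its inverse are $O_P(1)$, and $\Sigma^{-1/2}\Gamma^{-1}\mathbb P^*s\to N(0,I_p)$ in distribution.*

**Proof of Lemma 10.** We have $V_\pi\preceq\kappa\,\mathbb P_n[ss^T]=O_P(1)$. For unit vectors $t$, the Cauchy–Schwarz inequality gives
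$$(t^TV_\pi t)^{1/2}\ge\mathbb P_n|t^Ts|\ge T^{-1}t^T\mathbb P_n[ss^T1(\|s\|\le T)]t.$$
For a large fixed $T$, uniform integrability and (A.6) bound the right side away from zero, uniformly in $t$, with probability tending to one. This proves the first claim.

Fix $t$ and put $e=\Gamma^{-T}\Sigma^{-1/2}t$. Then $e$ is $\mathcal G$-measurable, $\|e\|=O_P(\sqrt N)$ and $e^T(V_\pi/r+V/n)e=\|t\|^2$. Given $\mathcal G$, the variable $e^T(\mathbb P^*s-\mathbb P_ns)$ is a sum of $r$ independent centered terms, with total variance $e^TV_\pi e/r+o_P(1)$. Lindeberg's condition holds in probability because, for every $\eta>0$,
$$\sum_i\frac{\|s_i\|^2}{n^2\pi_i}1(\|s_i\|>\eta\sqrt r\,n\pi_i)\le\kappa\,\mathbb P_n\big[\|s\|^21(\kappa\|s\|>\eta\sqrt r)\big]=o_P(1).$$
Consequently,
$$E\exp(\mathrm ie^T\mathbb P^*s)=E\exp\Big(\mathrm ie^T\mathbb P_ns+\frac{e^TVe}{2n}-\frac{\|t\|^2}2\Big)+o(1).$$
If $r/n\to0$, the first two terms in the exponent are $o_P(1)$. Under the other alternative in (A.2), $e=\bar e+o_P(\sqrt N)$ for a nonrandom $\bar e=O(\sqrt N)$. Lindeberg's theorem then gives $E\exp(\mathrm i\bar e^T\mathbb P_ns)=\exp\{-\bar e^TV\bar e/(2n)\}+o(1)$. In both cases the characteristic function tends to $\exp(-\|t\|^2/2)$. ∎

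**Lemma 11** *Under (A.4) and (A.6), pilot fits obtained from (3) at a level $\lambda_0$ with $r_0^{-1/2}\ll\lambda_0\ll1$ satisfy (A.5).*

**Proof of Lemma 11.** We treat $\tilde l$; the other fits are identical. Let $\mathbb P_0$ be the pilot average and $e=y-l_0(x)$. The classes $\{ef:f\in\mathcal B\}$ and $\{f^2:f\in\mathcal B\}$ have bounded uniform entropy integrals and envelopes bounded in $L^2$. Their empirical means therefore deviate from their expectations by $O_P(r_0^{-1/2})=o_P(\lambda_0)$, uniformly (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Comparing the objective at $\tilde l$ and $l_0$ gives, with probability tending to one,
$$\mathbb P_0(\tilde l-l_0)^2+2\lambda_0J(\tilde l)\le\lambda_0J(\tilde l-l_0)+2\lambda_0J(l_0).$$
Thus $J(\tilde l)\le3J(l_0)$ and $\mathbb P_0(\tilde l-l_0)^2\le3\lambda_0J(l_0)$. The uniform bound for $\{f^2\}$ transfers consistency to $L_2(P_x)$. ∎

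### Appendix A2. Proofs of Theorems

**Proof of Theorems 2 and 6.** The blocks exist, since $Kr_0\le\max(r_0,2cN)\le n$. By (A.4)–(A.5), we may restrict to pilots whose errors have $J$-norm at most a constant $B$, losing arbitrarily little probability.

In case (a), Lemma 8(i) gives $\tau=O(r_0^{\gamma/2-1})$. Hence $(\epsilon^2+\tau)/r_0=O_P(r_0^{-2\psi_1})$, and also $\lambda^2=r_0^{-2\psi_1}$. In cases (b) and (c), Lemma 8 gives $\tau\to0$, while $Kr_0\ge cN$. Moreover, $N\lambda^2\to0$ in (b) and $Nr_0^2\lambda^4\to0$ in (c). In every case, Lemma 9 and the Cauchy–Schwarz inequality yield
$$\hat b(\theta_0)=b+o_P(N^{-1/2}),\qquad(Kr_0)^{-1}\sum_{i\in I}a_i\tilde v_i^T=o_P(1). \tag{13}$$

Write $\tilde\nu\tilde u=s+R$, where $R=\nu\Delta_g+u\Delta_h+\Delta_h\Delta_g$. Given the pilot, the $R_i$ are i.i.d. with mean $b$ and $E\|R\|^2\le C\epsilon^2$. Chebyshev's inequality and (12) give $\mathbb P^*R=b+o_P(N^{-1/2})$. Similarly, $\tilde\nu\tilde v^T$ has mean $\Gamma+O(\epsilon^2)$ and bounded second moment, so $\hat\Gamma=\Gamma+o_P(1)$. It follows that
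$$\check\theta-\theta_0=\hat\Gamma^{-1}\{\mathbb P^*s+\mathbb P^*R-\hat b(\theta_0)\}=\Gamma^{-1}\mathbb P^*s+o_P(N^{-1/2}).$$
Lemma 10 gives the limit law. No independence between the blocks and the subsample has been used.

For the variance estimator, (12) gives $\mathbb P^*\|s\|^2=O_P(1)$ and
$$\mathbb P^*\|\hat s-s\|^2\le2\mathbb P^*\|R\|^2+2\|\check\theta-\theta_0\|^2\,\mathbb P^*[\|\tilde\nu\|^2\|\tilde v\|^2]=o_P(1).$$
Since $\kappa=O_P(1)$, we may replace $\hat s$ by $s$ in $\hat V$ and $\hat V_\pi$. Split both averages according to whether $\|s\|\le T$. The variance bound in (12) handles the bounded part. The mean identity in (12) and uniform integrability make the rest arbitrarily small as $T\to\infty$. Thus $\hat V-V$ and $\hat V_\pi-V_\pi$ are $o_P(1)$, so $N(\hat\Sigma-\Sigma)=o_P(1)$. The last assertion of Theorem 6 is included in the next proof. ∎

**Proof of Theorem 4.** We again use the PLIVM notation. The differences $(\tilde y-\tilde\theta^T\tilde v)-u$ and $D\tilde\Gamma^{-1}\tilde\nu-D\Gamma^{-1}\nu$ have $L_2(\mathbb P_n)$ norms that are $o_P(1)$. By the Cauchy–Schwarz inequality, $\mathbb P_n|\tilde\omega-\omega|=o_P(1)$. Hence $\kappa\le\mathbb P_n\tilde\omega/\delta=O_P(1)$.

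Next, $V_\pi=\mathbb P_n[\tilde\omega]\,\mathbb P_n[ss^T/\tilde\omega]$, and for every $T$,
$$\mathbb P_n\big[\|s\|^2|\tilde\omega^{-1}-\omega^{-1}|\big]\le\frac{T^2}{\delta^2}\mathbb P_n|\tilde\omega-\omega|+\frac1\delta\mathbb P_n[\|s\|^21(\|s\|>T)].$$
By uniform integrability we may replace $\tilde\omega$ by $\omega$. The weak law of large numbers gives $V_\pi=V_D+o_P(1)$. ∎

**Proof of Theorem 5.** *The distributions.* Let $x$ be uniform on $M=n^3$ points, labeled $1,\dots,M$. All functions below vanish elsewhere and are identified with vectors in $\mathbb R^M$. Fix $\mu\in(0,1/2]$. For $d,y\in\{-1,1\}$ and $\sigma\in\{-1,1\}^M$, define
$$P_\circ(d,y\mid x)=\tfrac14(1+\mu^2dy),\qquad P_\sigma(d,y\mid x)=\tfrac14(1+\mu\sigma_xd)(1+\mu\sigma_xy).$$
Under $P_\circ$, we have $\theta_0=\mu^2$ and $m_0=l_0=0$. Under $P_\sigma$, we have $\theta_0=0$ and $m_0=l_0=\mu\sigma$. Both satisfy (A.1) and (A.3) with absolute constants.

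Give $\sigma$ the uniform prior. The event $\mathcal E$ that the observed $x_i$ are distinct has probability at least $1-1/n$. On $\mathcal E$, the mixture law of the data equals their law under $P_\circ$. Given such data, the $\sigma_j$ are independent. Their posterior means $\bar\sigma_j$ are zero at unobserved points and $\mu(d_i+y_i)/(1+\mu^2d_iy_i)$ at $x_i$. In particular, $|\bar\sigma_j|\le2\mu$.

*The reduction.* We construct a reference class containing $0$, used with $P_\circ$, and for each $\sigma$ an enlarged class containing $\mu\sigma$, used with $P_\sigma$. Fix a learner for the reference class. The learner for the enlarged class returns the reference answer whenever that answer is still a minimizer. We will verify the following property.

(∗) For every fixed call and all data in $\mathcal E$, the posterior probability that the reference answer is not a minimizer for the enlarged class is at most $n^{-L-1}$.

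Run the procedure with the reference learner. Its calls are functions of the data and its random seed, so they are conditionally independent of $\sigma$. By (∗), a union bound and induction over the calls, the run with the enlarged learner is identical, except with posterior probability at most $1/n$. Writing $P_{\rm mix}$ for the mixture of the enlarged instances, we obtain
$$P_{\rm mix}(\hat\theta\ge\mu^2/2)+P_\circ(\hat\theta<\mu^2/2)\ge1-2/n.$$
Hence some instance has $|\hat\theta-\theta_0|\ge\mu^2/2$ with probability at least $1/2-1/n$. It remains to construct the classes and choose $\mu$.

*Part (a).* Let $k=\lceil Cr_0\log M\rceil$, with $C$ a sufficiently large absolute constant. By the restricted isometry property of random sign matrices (Baraniuk et al., 2008, Theorem 5.2), there are unit vectors $\varphi_1,\dots,\varphi_M\in\mathbb R^k$ such that
$$\Big\|\sum_jw_j\varphi_j\Big\|\ge\|w\|/2\quad\text{whenever $w$ has at most $r_0$ nonzero entries.} \tag{14}$$
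Put $\rho=k^{1/2-1/\gamma}\le1$ and $f_\beta(j)=\beta^T\varphi_j$. On the respective linear spans, define the norms
$$J_\circ(f)=\min\{\|\beta\|/\rho:f=f_\beta\},\qquad J_\sigma(f)=\min\{\|\beta\|/\rho+|t|:f=f_\beta+t\mu\sigma\}.$$
Both dominate the supremum norm, and $J_\sigma(\mu\sigma)\le1$.

To check (4), note that in $L_2(Q)$ the unit ball of $J_\circ$ is an ellipsoid of dimension at most $k$ whose squared semiaxes sum to at most $\rho^2$. Its Gaussian width is thus at most $\rho$. Let $t_0=\rho/\sqrt k=k^{-1/\gamma}$. For $t\ge t_0$, Sudakov's inequality gives
$$\log\mathcal N(t)\le C\rho^2/t^2=Ck(t_0/t)^2\le Ct^{-\gamma}.$$
For $t<t_0$, cover each ball of radius $t_0$ by $(3t_0/t)^k$ balls of radius $t$. This gives $\log\mathcal N(t)\le Ck+k\log(3t_0/t)\le C_\gamma t^{-\gamma}$. The unit ball of $J_\sigma$ lies in the sum of this ellipsoid and a segment of length at most one, so it also satisfies (4).

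Fix a call. Let $f_{\hat\beta}$ be the reference answer, with $\hat\beta$ of minimal norm, and put
$$w_j=\sum_{i:x_i=j}c_i\{\xi_i-f_{\hat\beta}(j)\}.$$
Optimality in $\beta$ gives $\|\sum_jw_j\varphi_j\|\le\lambda/\rho$, so $\rho\|w\|/2\le\lambda$ by (14). The enlarged problem is convex in $(\beta,t)$, with a smooth loss and a separable penalty. Hence $(\hat\beta,0)$ solves it if $\mu|w^T\sigma|\le\lambda$.

Let $T=\{2\log(2n^{L+1})\}^{1/2}$. By Hoeffding's inequality, with posterior probability at least $1-n^{-L-1}$,
$$|w^T\sigma|\le|w^T\bar\sigma|+T\|w\|\le(2\mu\sqrt{r_0}+T)\|w\|.$$
Thus (∗) holds if $2\mu^2\sqrt{r_0}+\mu T\le\rho/2$. We may take
$$\mu^2=\min\Big\{\frac{\rho}{8\sqrt{r_0}},\frac{\rho^2}{16T^2}\Big\}\ge2c_1\min\{r_0^{-1/\gamma},r_0^{1-2/\gamma}\}(\log n)^{-2/\gamma}.$$
This proves (a).

*Part (b).* Put $\mu^2=r_0^{-\phi}(\log n)^{-2/\gamma}/4$ and $\eta=n^{-2L-2}\exp(-4\mu^2r_0)$. Call $\{\sigma:w^T\sigma>t\}$ a sparse halfspace if $w$ has at most $r_0$ nonzero entries. By Sauer's lemma, the number of such subsets of $\{-1,1\}^M$ is at most $M^{r_0}(2^{r_0}+1)^{r_0+1}<\exp(n^3)$ for large $n$.

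Draw $S=\lceil n^3/\eta\rceil$ independent uniform sign vectors. They all miss a given set of uniform measure at least $\eta$ with probability at most $\exp(-n^3)$. We can therefore fix $\sigma^1,\dots,\sigma^S$ that meet every sparse halfspace of measure at least $\eta$.

Take $\{0,\mu\sigma^1,\dots,\mu\sigma^S\}$ as the reference class, and enlarge it by adding $\mu\sigma$. For $t\ge\mu$, one ball covers either class. For $t<\mu$, the identity $\gamma\phi/2=1-\phi$ gives
$$\log(S+2)\le r_0^{1-\phi}+C_L\log n\le A\mu^{-\gamma}\le At^{-\gamma}.$$
So (4) holds. Every member of either class is within $2\mu$ of the true nuisance functions in supremum norm, as claimed.

For a fixed call, put $w_j=\sum_{i:x_i=j}c_i\xi_i$. The loss of $\mu\sigma'$ equals $-2\mu w^T\sigma'$ plus a term that does not depend on the sign vector $\sigma'$. The reference answer can therefore fail only if $w^T\sigma>\max_{s\le S}w^T\sigma^s$. This sparse halfspace contains no $\sigma^s$, so its uniform measure is less than $\eta$.

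On the support of $w$, the posterior density relative to the uniform law has second moment $\prod_j(1+\bar\sigma_j^2)\le\exp(4\mu^2r_0)$. By the Cauchy–Schwarz inequality, the posterior probability of failure is at most $\{\eta\exp(4\mu^2r_0)\}^{1/2}=n^{-L-1}$. This verifies (∗) and proves (b). ∎
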